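\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mi}{\mathrm{i}}

\title{A Short Proof of the On-Grid Compressive Sampling Guarantee\\
for Spherical Field Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the recovery theorem of Valdez, Yuffa, and Wakin for
band-limited fields measured on a random subset of an equiangular grid. For a grid
of $N$ points and sparsity $s$, that theorem guarantees stable and robust recovery
by $\ell_1$ minimization from order $s\ln^4N$ measurements, with failure
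probability at most $N^{-\ln^3N}$. Its original proof quotes the restricted isometry
property of sub-sampled Fourier matrices. We replace that result by an inequality
that compares how often a field exceeds a threshold on the grid and on the sample,
and we integrate this inequality over the threshold. The proof uses no chaining,
symmetrization, or restricted isometry property, and the only result it quotes is
Hoeffding's inequality. We also correct the normalization of the noise term in the
printed theorem.
\end{abstract}

\section{Introduction}

Acoustic and electromagnetic radiators are often characterized by moving a probe
over a surrounding sphere~\cite{Wittmann,Hansen}. The probe output is modeled as a
band-limited series of Wigner $D$-functions on the rotation group $\mathrm{SO}(3)$,
which for an ideal microphone reduces to a Spherical Harmonic (SH) series. A
classical scan visits every point of an equiangular grid, and this becomes slow as
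the band-limit grows.

Compressive Sampling (CS) shortens the scan when the field has few significant
coefficients. Valdez, Yuffa, and Wakin~\cite{VYW} observed that the values of the
periodically extended field on the grid are a three-dimensional Discrete Fourier
Transform (3DDFT) of its Fourier coefficients. Their main
theorem~\cite[Thm.~7]{VYW} states that Quadratically Constrained Basis Pursuit (QCBP)
recovers these coefficients from a small random subset of the grid. This article
proves that theorem from first principles.

\subsection{Contributions and Relation to Other Work}

The proof in~\cite{VYW} rests on two quoted results. The first is the Restricted
Isometry Property (RIP) of random Fourier rows~\cite[Thm.~12.31, Cor.~12.38]{FR},
which goes back to Cand\`es and Tao~\cite{CT} and Rudelson and Vershynin~\cite{RV}.
Its proof uses symmetrization, Dudley's inequality, covering estimates, and
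concentration for suprema of empirical processes. The second is the passage from the
RIP to recovery~\cite[Thm.~6.12]{FR}.

Bourgain~\cite{Bourgain} and Haviv and Regev~\cite{HR} found elementary chaining
proofs of the RIP, and these were developed further in~\cite{CDTW,BDJR}. The argument
in~\cite[Sec.~3]{HR} is the simplest earlier one that we know, and it is the closest
to ours. It approximates a signal at a sequence of scales and assigns each coordinate
to the first scale at which it crosses a threshold. It then forms a truncated square
on each resulting band, counts these pieces through the approximations at all coarser
scales, and shows that they add up to nearly the squared signal outside an
exceptional set. More recently, Burstein, Iosevich, and Krause~\cite{BIK} reduced the
number of rows to order $s\ln(2s)\ln(2eN/s)$, with polynomially small failure
probability. They carry one predictor through all scales by entropic descent and
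count its correction records. Their Remark~1.5 mentions a lighter variant with order
$s\ln^2N$ rows, which they do not pursue.

Our contribution is a proof in which approximations at different scales are never
combined. We use the overlapping sets $\{|f|^2>u\}$ in place of disjoint bands. Each
threshold $u$ needs just one approximation, and integration in $u$ returns the energy
of $f$ exactly. This removes the chain of approximations, the bands, the truncation,
and the reconstruction of the squared signal. The only statistic of the sample that
we estimate is the number of its points in a fixed set. As a result, sampling without
replacement and the failure probability required in~\cite{VYW} are handled directly.

The individual ingredients are known. Approximation by a random average is Maurey's
method~\cite{Pisier}. We take from~\cite{Bourgain,HR} the idea of using shorter
averages for larger amplitudes, and our inequality~\eqref{eq:key} is a one-sided
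relative of~\cite[Thm.~3.1]{HR}. Thresholding a random average and taking a union
bound is the device behind the margin bound of Schapire, Freund, Bartlett, and
Lee~\cite{SFBL}. Comparisons of empirical and true tails are integrated, in another
setting, by Mendelson~\cite{Mendelson}. The short step from a one-sided inequality to
recovery is also standard~\cite{KT,CM}, and~\cite[Thm.~2.6]{BDJR} uses such a step for
bounded systems.

\subsection{Outline of Results}

Let $A$ consist of $M$ random rows of the $N\times N$ 3DDFT matrix, scaled to have
entries of modulus $M^{-1/2}$. We show that, when $M$ is a large enough multiple of
$s(\ln^3N+\tau)$,
\begin{equation}\label{eq:key}
  \|x\|_2\le\sqrt{18}\,\|Ax\|_2+\frac{\|x\|_1}{4\sqrt{s}}
  \qquad\text{for all }x\in\C^N
\end{equation}
with probability at least $1-e^{-\tau}$. To do so, we introduce a family of test sets
with short descriptions. A random sample meets all of them often enough
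(Lemma~\ref{lem:sample}), and one of them lies between the superlevel sets of a field
at heights $9u$ and $u$ (Lemma~\ref{lem:sandwich}). Integrating over $u$
gives~\eqref{eq:key}, and applying~\eqref{eq:key} to the error of QCBP gives the
recovery guarantee (Theorem~\ref{thm:main}).

The choice $\tau=\ln^4N$ yields the theorem of~\cite{VYW}. The noise term printed
there omits a factor of $\sqrt N$ that comes from the normalization of the 3DDFT.
Remark~\ref{rem:source} matches the two statements, and Section~\ref{sec:example}
shows that the factor is necessary.

\subsection{Structure of this Paper}

Section~\ref{sec:background} derives the measurement model and states Hoeffding's
inequality. Section~\ref{sec:main} contains the two lemmas, the theorem, and its
proof. Section~\ref{sec:example} gives the example on noise, and
Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

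\subsection{Notation}

We write $N$ and $s$ for the quantities called $N_F$ and $s_F$ in~\cite{VYW}, and
$\mi$ for the imaginary unit. The $\ell_p$ norms $\|\cdot\|_p$ are unnormalized. The
vector $x_S$ agrees with $x$ on the index set $S$ and vanishes elsewhere. The matrix
$P_\Omega$ keeps the coordinates in $\Omega$. We abbreviate $\{j:|f_j|>c\}$ to
$\{|f|>c\}$.

\section{Background}\label{sec:background}

\subsection{Spherical Field Measurements on the Grid}

A field with band-limit $n_{\max}$ has the form
\begin{equation*}
  W(\alpha,\beta,\gamma)=\sum_{n=0}^{n_{\max}}\ \sum_{m,\mu=-n}^{n}
  a_n^{m\mu}\,e^{-\mi\mu\alpha}\,d_n^{\mu m}(\beta)\,e^{-\mi m\gamma}.
\end{equation*}
By its defining formula~\cite[Sec.~4.3.1]{VMK}, the Wigner $d$-function $d_n^{\mu m}$
is a homogeneous polynomial of degree $2n$ in $\cos(\beta/2)$ and $\sin(\beta/2)$. It
is therefore a linear combination of the $e^{-\mi m'\beta}$ with integer $|m'|\le n$.
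Let $\Lambda=\{-n_{\max}-1,\dots,n_{\max}\}^3$, a set of size
$N=(2n_{\max}+2)^3\ge8$. With $\theta=(\alpha,\beta,\gamma)$ we can thus write
\begin{equation*}
  W(\theta)=\sum_{k\in\Lambda}b_k\,e^{-\mi k\cdot\theta}
  \qquad\text{for some }b\in\C^N.
\end{equation*}

The equiangular grid consists of the points $\theta_j=\pi j/(n_{\max}+1)$ with
$j\in\Lambda$. The values of $W$ at these points form the vector $\Phi b$, where
$\Phi_{jk}=e^{-\mi k\cdot\theta_j}$. Since $U_F=N^{-1/2}\Phi$ is the unitary 3DDFT
matrix,
\begin{equation}\label{eq:flat}
  |\Phi_{jk}|=1\qquad\text{and}\qquad\|\Phi x\|_2^2=N\|x\|_2^2 .
\end{equation}
Measuring on a set $\Omega\subseteq\Lambda$ of size $M$ with additive noise $\eta$
gives
\begin{equation}\label{eq:model}
  w=P_\Omega\Phi b+\eta .
\end{equation}
We put $A=M^{-1/2}P_\Omega\Phi$. For $E\subseteq\Lambda$, the fractions of the grid
and of the sample that lie in $E$ are
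\begin{equation*}
  \rho(E)=\frac{|E|}{N},\qquad \rho_\Omega(E)=\frac{|E\cap\Omega|}{M}.
\end{equation*}

\subsection{Compressive Sampling and Probability Preliminaries}

\begin{definition}[Sparse Approximation Error]
For $b\in\C^N$ and an integer $1\le s\le N$, let $\sigma_s(b)_1$ be the $\ell_1$
distance from $b$ to the vectors with at most $s$ non-zero entries. Equivalently,
$\sigma_s(b)_1=\|b_{S^c}\|_1$, where $S$ indexes $s$ entries of $b$ of largest
modulus.
\end{definition}

\begin{theorem}[Hoeffding's Inequality {\cite[Thm.~2]{Hoeffding}}]\label{thm:hoeffding}
If $X$ is the average of $q$ independent random variables with values in $[-1,1]$,
then $\Prob(|X-\E X|>t)\le2e^{-qt^2/2}$ for every $t>0$.
\end{theorem}

\section{On-Grid Compressive Sampling from Superlevel Sets}\label{sec:main}

\begin{definition}[Atoms and Test Sets]
An \emph{atom} is a column of $\Phi$ multiplied by $1$, $-1$, $\mi$, or $-\mi$. A
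\emph{test set of order} $q\ge1$ is a set $\{|g|>c\}$, where $c\ge0$ and $g$ is the
average of $q$ atoms, with repetition allowed.
\end{definition}

\begin{lemma}[A Random Sample Meets the Test Sets]\label{lem:sample}
Let $\tau>0$ and let $\Omega$ be a uniformly random $M$-element subset of $\Lambda$.
With probability at least $1-e^{-\tau}$, every test set $E$ of every order $q$
satisfies
\begin{equation}\label{eq:sample}
  \rho(E)\le2\rho_\Omega(E)+\frac{6q\ln N+2\tau}{M}.
\end{equation}
\end{lemma}

\begin{lemma}[A Test Set Between Two Superlevel Sets]\label{lem:sandwich}
Let $f$ be a convex combination of atoms and let $0<u\le1$. There is a test set $E$
of order at most $9u^{-1}\ln N$ such that
\begin{equation*}
  \{|f|^2>9u\}\subseteq E\subseteq\{|f|^2>u\}.
\end{equation*}
\end{lemma}

Both lemmas are proved in the Appendix. We now combine them.

\begin{theorem}[Sparse Recovery from a Random Subset of the Grid]\label{thm:main}
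Let $s\ge1$ be an integer, let $\tau>0$, and let $\Omega$ be a uniformly random
$M$-element subset of $\Lambda$, where
\begin{equation}\label{eq:M}
  M\ge16000\,s\,(\ln^3N+\tau).
\end{equation}
With probability at least $1-e^{-\tau}$, the following holds simultaneously for all
$b\in\C^N$, all $\epsilon\ge0$, and all $\eta\in\C^M$ with
$\|\eta\|_2\le\sqrt M\epsilon$, and so in particular whenever
$\|\eta\|_\infty\le\epsilon$. If $w$ is given by~\eqref{eq:model}, then every
solution $\widehat b$ of
\begin{equation}\label{eq:qcbp}
  \min_{z\in\C^N}\|z\|_1\quad\text{subject to}\quad
  \|w-P_\Omega\Phi z\|_2\le\sqrt M\epsilon
\end{equation}
satisfies
\begin{equation}\label{eq:error}
  \|b-\widehat b\|_2\le\frac{\sigma_s(b)_1}{\sqrt s}+17\epsilon .
\end{equation}
In particular, $M\ge24000\,s\ln^4N$ gives this conclusion with probability at least
$1-N^{-\ln^3N}$.
\end{theorem}

\begin{proof}
Fix any $\Omega$ for which the conclusion of Lemma~\ref{lem:sample} holds. We first
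prove~\eqref{eq:key}. By homogeneity, we may assume that
$\sum_k(|\operatorname{Re}x_k|+|\operatorname{Im}x_k|)=1$. Then $2\|x\|_1^2\ge1$, and
$f=\Phi x$ is a convex combination of atoms, so $\|f\|_\infty\le1$. For $0<u\le1$,
apply~\eqref{eq:sample} to the test set from Lemma~\ref{lem:sandwich}. This gives
\begin{equation}\label{eq:tail}
  \rho\{|f|^2>9u\}\le2\rho_\Omega\{|f|^2>u\}
  +\frac{54\ln^2N}{Mu}+\frac{2\tau}{M}.
\end{equation}
Every $y\in[0,1]$ equals $\int_0^1\mathbf 1_{\{y>u\}}\,du$. Together
with~\eqref{eq:flat}, this shows that
\begin{equation*}
  \int_0^1\rho\{|f|^2>9u\}\,du=\frac{\|x\|_2^2}{9},\qquad
  \int_0^1\rho_\Omega\{|f|^2>u\}\,du=\|Ax\|_2^2 .
\end{equation*}
Bound the first integrand by $1$ for $u<1/N$ and by~\eqref{eq:tail} for $u\ge1/N$.
Since $M\le N$,
\begin{equation*}
  \frac{\|x\|_2^2}{9}
  \le2\|Ax\|_2^2+\frac{1+54\ln^3N+2\tau}{M}
  \le2\|Ax\|_2^2+\frac{55(\ln^3N+\tau)}{M}\cdot2\|x\|_1^2 .
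\end{equation*}
By~\eqref{eq:M}, it follows that $\|x\|_2^2\le18\|Ax\|_2^2+\|x\|_1^2/(16s)$. Taking
square roots proves~\eqref{eq:key}.

Now let $h=\widehat b-b$, and let $S$ index $s$ entries of $b$ of largest modulus.
Both $b$ and $\widehat b$ are feasible in~\eqref{eq:qcbp}, so $\|Ah\|_2\le2\epsilon$.
By the minimality of $\widehat b$,
\begin{equation*}
  \|b\|_1\ge\|b+h\|_1\ge\|b_S\|_1-\|h_S\|_1+\|h_{S^c}\|_1-\|b_{S^c}\|_1 .
\end{equation*}
Hence $\|h\|_1\le2\|h_S\|_1+2\sigma_s(b)_1\le2\sqrt s\,\|h\|_2+2\sigma_s(b)_1$.
Inserting these bounds into~\eqref{eq:key} with $x=h$ yields
\begin{equation*}
  \|h\|_2\le2\sqrt{18}\,\epsilon+\frac{\|h\|_2}{2}+\frac{\sigma_s(b)_1}{2\sqrt s},
\end{equation*}
which implies~\eqref{eq:error} because $4\sqrt{18}<17$. For the last assertion, take
$\tau=\ln^4N$ and use $\ln N\ge2$.
\end{proof}

\begin{remark}\label{rem:source}
Theorem~7 of~\cite{VYW} uses a noise level $\epsilon_0$ with
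$\|N^{-1/2}\eta\|_\infty\le\epsilon_0$, and its constraint is
$\|N^{-1/2}w-P_\Omega U_Fz\|_2\le\sqrt M\epsilon_0$. This is the
program~\eqref{eq:qcbp} with $\epsilon=\sqrt N\epsilon_0$. Dividing~\eqref{eq:error}
by $\sqrt N$ gives
\begin{equation*}
  \|b'-\widehat b'\|_2\le17\left(\frac{\sigma_s(b')_1}{\sqrt s}+\epsilon_0\right),
  \qquad b'=\frac{b}{\sqrt N},\quad\widehat b'=\frac{\widehat b}{\sqrt N}.
\end{equation*}
This is the inequality of~\cite{VYW}, with the same sampling model, order of $M$, and
probability, and with the absolute constants $C_1=17$ and $C_2=24000$. The printed
statement, however, lets $\widehat b'$ denote the minimizer itself, without the
rescaling. The difference is immaterial for noiseless data, but for noisy data the
bound without the rescaling is false (Section~\ref{sec:example}). The argument
of~\cite{VYW} also leads to the rescaled form, since the matrix that satisfies the
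RIP is $\sqrt{N/M}\,P_\Omega U_F$.
\end{remark}

\begin{remark}
The proof uses only~\eqref{eq:flat} and $N\ge8$. It therefore also covers the SH case
treated in~\cite{VYW}, where $\Phi$ is the two-dimensional transform,
$N=(2n_{\max}+2)^2$, and $n_{\max}\ge1$.
\end{remark}

\section{An Example on the Noise Term}\label{sec:example}

Let $e_k$ be a standard basis vector, and take $b=\sqrt N\epsilon_0\,e_k$ and
$\eta=-P_\Omega\Phi b$ with $\epsilon_0>0$. Then
$\|N^{-1/2}\eta\|_\infty=\epsilon_0$ and $\sigma_s(b)_1=0$. The measurements are
$w=0$, so QCBP returns $\widehat b=0$ and
\begin{equation*}
  \|b-\widehat b\|_2=\sqrt N\epsilon_0=\|\eta\|_\infty .
\end{equation*}
This happens for every $\Omega$, including the full grid, where all restricted
isometry constants are zero. A bound of the form $C_1\epsilon_0$ is therefore
impossible if $C_1$ depends only on those constants. Moreover, the pair $(-b,-\eta)$
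produces the same measurements, so any reconstruction method errs by at least
$\|\eta\|_\infty$ on one of the two fields. The noise term in~\eqref{eq:error} is
thus optimal up to the factor $17$.

\section{Conclusion}\label{sec:conclusion}

We have proved the on-grid recovery guarantee of~\cite{VYW} from a union bound over
test sets, Hoeffding's inequality, and one integral. The guarantee is uniform over
fields and noise, and it already holds for order $s\ln^3N$ measurements if a failure
probability of $N^{-\ln^2N}$ is acceptable. We have not proved the RIP, which the
theorem does not require, and the argument does not reach the smaller sample counts
of~\cite{HR,BIK}. The constants were chosen to keep the arithmetic short and are too
large to guide the design of a practical scan.

\appendix
\section*{Appendix: Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:sandwich}}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
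We begin with a standard Chernoff bound for sampling without replacement. Fix
$E\subseteq\Lambda$ and put $p=\rho(E)$. Form $T\subseteq\Omega$ by keeping each
point of $\Omega$ independently with probability $1/2$. Given $|T|=r$, the set $T$ is
a uniform $r$-element subset of $\Lambda$, so it misses $E$ with probability
$\binom{N-|E|}{r}/\binom{N}{r}\le(1-p)^r$. Since $|T|$ is binomial with parameters
$M$ and $1/2$,
\begin{equation*}
  \E\,e^{-|E\cap\Omega|}\le\E\,2^{-|E\cap\Omega|}
  =\Prob(T\cap E=\emptyset)\le\E\,(1-p)^{|T|}=(1-p/2)^M\le e^{-Mp/2}.
\end{equation*}
Markov's inequality, applied to $e^{Mp/2-|E\cap\Omega|}$, now gives
\begin{equation*}
  \Prob\left(\rho(E)>2\rho_\Omega(E)+\frac{2\lambda}{M}\right)\le e^{-\lambda}
  \qquad\text{for }\lambda>0.
\end{equation*}
With $\lambda=3q\ln N+\tau$, a given test set of order $q$ violates~\eqref{eq:sample}
with probability at most $N^{-3q}e^{-\tau}$. The empty set never violates it.

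There are at most $(4N)^q$ averages $g$ of $q$ atoms. For each $g$ the sets
$\{|g|>c\}$ are nested, so at most $N$ distinct ones are non-empty. As $N\ge8$, the
total failure probability is at most
\begin{equation*}
  \sum_{q\ge1}N(4N)^qN^{-3q}e^{-\tau}
  \le e^{-\tau}\sum_{q\ge1}(4/N)^q\le e^{-\tau}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $q=\lceil8u^{-1}\ln N\rceil\le9u^{-1}\ln N$. Draw $q$ atoms independently, using
the weights of the convex combination $f$ as probabilities, and let $g$ be their
average. Then $\E g=f$. For each $j$, Theorem~\ref{thm:hoeffding} with
$t=\sqrt{u/2}$, applied to the real and imaginary parts of $g_j$, gives
\begin{equation*}
  \Prob\left(|g_j-f_j|>\sqrt u\right)\le4e^{-qu/4}\le4N^{-2}.
\end{equation*}
These probabilities sum to at most $4/N<1$, so some outcome satisfies
$\|g-f\|_\infty\le\sqrt u$. For that $g$, the triangle inequality shows that
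$E=\{|g|>2\sqrt u\}$ contains $\{|f|>3\sqrt u\}$ and is contained in
$\{|f|>\sqrt u\}$.
\end{proof}

\end{document}
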